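# Hardness of Finding Longest Common Patterns with Few Variables

Claude

*Autonomous unpublished manuscript*

A *pattern* is a string of constants and variables. It generates the strings obtained by substituting non-null constant strings for its variables. Whether a pattern with $k$ variables generates a given string can be decided in time $n^{O(k)}$. We study the problem of *finding* a longest pattern with at most $k$ variables that generates a sample of total length $n$, over any fixed alphabet of at least two letters. Assuming the Exponential Time Hypothesis, this requires time $n^{2^{\Omega(k)}}$, even if a separate algorithm is allowed for each $k$. The decision problem is NP-complete already for $k\le 2^{\varepsilon\sqrt{\log n}}$, for every $\varepsilon>0$. The same bounds hold for finding a pattern of any length, with at most $k$ variables, that is consistent with positive and negative examples. When all repeated variables but one must receive strings of bounded length, we give an algorithm running in time $n^{2^{O(k)}}$. The lower bound applies to this case too, if the length bound is at least 3.

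## 1. Introduction

The strings $0110$, $1001$ and $001100$ are all generated by the pattern $xyyx$. No longer pattern generates them, because substitution never shortens a pattern. The pattern $x_1x_2x_3x_4$ is equally long and also generates them, but it reveals nothing about their structure. Length becomes a useful measure of fit once the number of variables is limited.

Angluin [1] gave a polynomial-time algorithm that finds a longest one-variable pattern for a sample. She showed that its output is *descriptive*: no one-variable pattern generates the sample and has a strictly smaller language. Her pattern automata extend to $k$ variables with $n^{O(k)}$ states, and her membership test takes time $O(n^{2k+1})$. Her algorithm did not extend, and she asked whether polynomial time is possible for $k=2,3,\ldots$. Given these tools, one would hope to find a longest $k$-variable pattern in time $n^{O(k)}$, or at worst $n^{\mathrm{poly}(k)}$.

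We show that, under standard assumptions, no such algorithm exists. If the Exponential Time Hypothesis (ETH) holds, the exponent must be at least a constant times $2^{k/8}$ for all large $k$. The problem is also NP-hard with $n^{o(1)}$ variables, a range in which membership can be tested in time $2^{n^{o(1)}}$. These results do not settle Angluin's question as she posed it. They leave room for a polynomial of very large degree for each fixed $k$, and they concern longest patterns rather than arbitrary descriptive ones.

Section 2 contains the definitions. Section 3 constructs pairs of patterns that agree under all but one of exponentially many substitutions. Section 4 uses these pairs to prove the lower bounds. Section 5 gives the algorithm for the case in which at most one repeated variable takes long values. Section 6 discusses what remains open.

The source of hardness here differs from that in Theorem 4.2 of [1], which allows any number of variables and reduces from the membership problem. For a range of pattern classes, finding a descriptive pattern can conversely be reduced to membership [3]. With unboundedly many variables, the consistency problem is $\Sigma_2^p$-complete [10], and consistent learning is hard in the parameterized sense [13]. For two variables, Ko and Hua [9] showed that a direct extension of Angluin's method meets an NP-complete subproblem; this is an obstacle to the method and gives no lower bound for pattern finding itself. On the positive side, the one-variable algorithm has been made faster [2], and $k$-variable patterns can be learned under product distributions using unions of patterns as hypotheses [8].

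Our construction belongs to the theory of word equations. Its starting point is the equation $XaXbab=abaXbX$ of Laine and Plandowski [11], whose only solutions are the null string and $ab$. The use of a commutation to expose a single exceptional substitution also appears in the independent systems of Karhumäki and Plandowski [7]. Our algorithm combines Angluin's intersection of automata with the theorem of Nowotka and Saarela [12] on one-variable equations.

## 2. Definitions

Fix a finite alphabet $\Sigma$ containing $0$ and $1$. A *pattern* is a non-null string over $\Sigma$ and a disjoint infinite set of variables. A *substitution* is a homomorphism that fixes $\Sigma$ and maps each variable into $\Sigma^+$. A pattern $p$ *generates* $s$ if $\theta(p)=s$ for some substitution $\theta$.

A *sample* is a finite nonempty set $S\subseteq\Sigma^+$. Its size $n$ is the sum of the lengths of its strings. A pattern generates $S$ if it generates every member. It is *tight* for $S$ if, in addition, it is as long as the shortest member. We consider two problems.

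- $\mathrm{TIGHT}(k)$: given $S$, decide whether some pattern with at most $k$ variables is tight for $S$.
- $\mathrm{CONSISTENT}(k)$: given samples $S$ and $S^-$, decide whether some pattern with at most $k$ variables generates $S$ and no member of $S^-$.

We omit "$(k)$" when $k$ is part of the input. Any algorithm that finds a longest pattern with at most $k$ variables generating $S$ also decides $\mathrm{TIGHT}(k)$. Our lower bounds hold equally with "exactly $k$" in place of "at most $k$", which is the convention of [1].

ETH [5] states that, for some $\delta>0$, satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $O(2^{\delta N})$. Logarithms are to base 2.

## 3. Patterns That Differ under One Substitution

Fix integers $d\ge1$ and $K\ge2$. The elements of $\Omega=\{1,\ldots,K\}^d$ are called *addresses*. A *column* is a function from $\Omega$ to $\{a,b\}^+$, where $a$ and $b$ are auxiliary letters. We also write $a$ and $b$ for the two columns with these constant values.

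For $1\le i\le d$, $1\le v\le K$ and

$$(\alpha,\beta)\in\{(a,b),\ (b,a),\ (a,aa),\ (aa,a)\},\tag{1}$$

let $[\alpha,\beta]_{i,v}$ be the column whose value at $c$ is $\beta$ if $c_i=v$, and $\alpha$ otherwise. Let $\Gamma$ consist of all these columns together with $a$ and $b$, and put $g=|\Gamma|$. Then $g\le4dK+2$. If $K=2$, then $[\alpha,\beta]_{i,1}=[\beta,\alpha]_{i,2}$, so $g=4d+2$.

We regard the members of $\Gamma$ as variables and each address as a substitution for them. For $P\in\Gamma^+$, let $P(c)$ be the string obtained by evaluating every symbol of $P$ at $c$. Write $P\approx Q$ if $P(c)=Q(c)$ for all $c\in\Omega$.

**THEOREM 3.1.** *For every address $e$ there are $U_e,V_e\in\Gamma^+$ such that*

(a) $|U_e|=|V_e|\le 3\cdot6^{d(d+1)/2}$,

(b) *$|U_e(c)|=|V_e(c)|$ for every address $c$,*

(c) *$U_e(c)\ne V_e(c)$ if and only if $c=e$.*

*They can be constructed in time polynomial in $K$ and $2^{d^2}$.*

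The length bound does not depend on $K$. This is what will give NP-hardness with few variables.

The proof tests the coordinates of $e$ one at a time. Each test requires a copy of a previously constructed pattern that is present when $c_i=e_i$ and absent otherwise. No variable has such a value. We therefore write out a sequence of patterns that grows from a single letter into the required one, and advance the whole sequence by one place when $c_i=e_i$.

### Moves and Paths

A *move* $P\to Q$ chooses pairwise disjoint occurrences in $P$ of the strings $a$, $b$, $aa$ of constant columns. It rewrites each of them by a rule $\alpha\to\beta$ from (1), and the result is $Q$. It may choose no occurrences. The reverse of a move is a move.

**LEMMA 3.2.** *Let $P\to Q$ be a move and fix $i,v$. There is $R\in\Gamma^+$ with $|R|\le|P|$ such that $R(c)=Q(c)$ when $c_i=v$, and $R(c)=P(c)$ otherwise.*

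*Proof.* Replace each occurrence rewritten by $\alpha\to\beta$ with the symbol $[\alpha,\beta]_{i,v}$. ∎

An *$(r,w)$-path* from $P$ to $Q$ is a sequence of $r\ge1$ moves

$$P_1\to Q_1,\quad\ldots,\quad P_r\to Q_r$$

such that $P\approx P_1$, $Q_j\approx P_{j+1}$ for $j<r$, $Q_r\approx Q$, and every $P_j$ and $Q_j$ has length at most $w$. Paths may be reversed, joined end to end, and lengthened by moves that change nothing. A pattern is *$(r,w)$-reachable* if there is an $(r,w)$-path from $a$ to it. Reachability is preserved by $\approx$.

**LEMMA 3.3.** *A concatenation of $\mu\ge2$ patterns, each $(r,w)$-reachable, is $(r+\lceil\log\mu\rceil,\mu w)$-reachable.*

*Proof.* First pass from $a$ to $a^\mu$ in $\lceil\log\mu\rceil$ moves, using $a\to aa$. Then carry out the $\mu$ given paths side by side. ∎

**LEMMA 3.4.** *Let $U$ be $(r,w)$-reachable and fix $i,v$. There are $A,B,C,D\in\Gamma^+$, each of length at most $(r+1)w$, such that*

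$$
\begin{aligned}
A(c)&=C(c), & B(c)&=U(c)D(c) &&\text{if } c_i\ne v,\\
A(c)&=C(c)U(c), & B(c)&=D(c) &&\text{if } c_i=v.
\end{aligned}
$$

*Each of $C$ and $D$ is a concatenation of $r+1$ patterns that are $(r,w)$-reachable.*

*Proof.* Take an $(r,w)$-path from $a$ to $U$, with moves $P_j\to Q_j$. Apply Lemma 3.2 to $P_j\to Q_j$ to obtain $A_j$, and to $Q_j\to P_j$ to obtain $B_j$. Set

$$
\begin{aligned}
A&=[a,aa]_{i,v}\,A_1\cdots A_r, & C&=aP_1\cdots P_r,\\
B&=B_r\cdots B_1\,[aa,a]_{i,v}, & D&=P_r\cdots P_1a.
\end{aligned}
$$

Since $a\approx P_1$, $Q_j\approx P_{j+1}$ and $Q_r\approx U$, we have

$$aa\,Q_1\cdots Q_r\approx CU,\qquad Q_r\cdots Q_1\,aa\approx UD.$$

If $c_i\ne v$, then $A$ evaluates as $C$, and $B$ evaluates as $Q_r\cdots Q_1aa$. If $c_i=v$, then $A$ evaluates as $aaQ_1\cdots Q_r$, and $B$ evaluates as $D$. This gives the four equalities. The length bounds are immediate. Initial parts of the path, lengthened as necessary, show that $a$ and all the $P_j$ are $(r,w)$-reachable. ∎

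### Proof of Theorem 3.1

Put $r_i=6^i$, $w_0=1$ and $w_i=(2r_{i-1}+4)w_{i-1}$. For $0\le i\le d$ we construct patterns $U_i,V_i$ with the following properties.

1. Both have length at most $w_i$ and are $(r_i,w_i)$-reachable.
2. At every address their values have equal length.
3. Their values at $c$ differ if and only if $c$ and $e$ agree in their first $i$ coordinates.

Start with $U_0=a$ and $V_0=b$. For the inductive step, write $U,V,r,w$ for the objects with index $i-1$, and let $\mu=2r+4$. Apply Lemma 3.4 to $U$, with coordinate $i$ and value $e_i$. Define

$$U_i=CVUD,\qquad V_i=AVB.$$

Both lengths are at most $\mu w=w_i$.

If $c_i\ne e_i$, both patterns evaluate as $CVUD$. If $c_i=e_i$, then $V_i$ evaluates as $CUVD$. Property 2 follows. Two strings of equal length commute only if they are equal. Hence $U_i(c)\ne V_i(c)$ exactly when $c_i=e_i$ and $U(c)\ne V(c)$, which is property 3.

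It remains to check reachability. By Lemma 3.3, both $CVUD$ and $CUUD$ are $(r+\lceil\log\mu\rceil,\mu w)$-reachable. The two cases of Lemma 3.4 together give

$$CUUD\approx AUB.$$

There is a $(2r,w)$-path from $U$ to $V$ through $a$. Carrying it out between $A$ and $B$ leads from $AUB$ to $V_i$, through patterns of length at most $\mu w$. Thus both new patterns can be reached within

$$3r+\lceil\log(2r+4)\rceil\le6r=r_i$$

moves. This completes the induction. Since $2\cdot6^{i-1}+4\le6^i$, we have $w_d\le6^{d(d+1)/2}$.

Finally we equalize the lengths of $U_d$ and $V_d$. Observe that

$$[a,aa]_{1,1}[aa,a]_{1,1}\approx aaa.$$

If the lengths differ by $\Delta$, append $\Delta$ copies of the left side to the longer pattern and $\Delta$ copies of the right side to the shorter one. The resulting patterns $U_e,V_e$ have a common length of at most $3w_d$, and properties 2 and 3 are preserved. All the patterns and paths have been given explicitly, and the time bound follows from their sizes. ∎

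**EXAMPLE 3.5.** Let $d=1$, $x=[a,aa]_{1,e_1}$ and $\bar x=[aa,a]_{1,e_1}$. The construction gives $U_1=aabaaa$ and $V_1=xaba\bar x$. The second pattern has the value $aaabaa$ at $e$, and the value $aabaaa$ at every other address.

Note for later use that both $U_e$ and $V_e$ contain the constant column $b$.

## 4. The Difficulty of Finding a Longest Pattern

Choosing $U_e$ or $V_e$ at some place in a pattern stores a bit that can be seen only at address $e$. We shall store a truth assignment in this way, dividing it among many addresses. Each clause will supply one sample string, which can be generated only if some address displays a value satisfying the clause.

### The Sample

Let $\phi$ be a 3-CNF formula with $N\ge1$ variables and $m\ge1$ nonempty clauses. Choose positive integers $t,\lambda,h$ with

$$t\lambda\ge N,\qquad t+g\le K^d,\qquad h\ge g,\tag{2}$$

and put $k=g+h+3$. Partition the variables of $\phi$ into groups $G_1,\ldots,G_t$, each of size at most $\lambda$.

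Choose a set $\Omega_0$ of fewer than $g$ addresses such that any two members of $\Gamma$ differ somewhere on $\Omega_0$. This can be done greedily, since each address that separates a new pair increases the number of distinct restrictions of columns. By (2), there are distinct addresses $e_1,\ldots,e_t$ outside $\Omega_0$.

For a truth assignment $\tau$, let $W_\tau$ be a concatenation of $N$ blocks, one for each variable of $\phi$. A variable in $G_j$ contributes $U_{e_j}$ if it is false and $V_{e_j}$ if it is true. Theorem 3.1 gives three facts.

- The length of $W_\tau$ is independent of $\tau$.
- For $c\in\Omega_0$, the string $W_\tau(c)$ is independent of $\tau$. Call it $T(c)$.
- The string $W_\tau(e_j)$ depends only on the restriction $\sigma$ of $\tau$ to $G_j$, and determines $\sigma$. Call it $T(j,\sigma)$.

For the last fact, note that the boundaries between blocks in $W_\tau(e_j)$ do not depend on $\tau$.

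List $\Gamma$ as $x_1,\ldots,x_g$, and take further variables $z,z',u,y_1,\ldots,y_h$. For an integer $M$ specified below and any $W\in\Gamma^+$, define

$$H(y)=x_1\,yy\,x_2\,yy\cdots yy\,x_g,$$

$$p[W]=z\left(\prod_{j=1}^{h}y_j^M\,H(y_j)\,y_j^M\,u\right)y_1^M\,W\,y_1^M\,z'.$$

This pattern has exactly $k$ variables. Let $\ell=|p[W_\tau]|$. Divide its $\ell$ positions into $h+4$ *classes*: one for each of $z,z',u,y_1,\ldots,y_h$, and one containing all positions occupied by members of $\Gamma$. The classes do not depend on $\tau$.

Encode the auxiliary letters by the homomorphism $\chi(a)=0$, $\chi(b)=010$. It is injective, since each $1$ marks the middle of an encoded $b$. Every non-null encoded string begins and ends with $0$ and contains no $11$. For an address $c$ and $T\in\{a,b\}^+$, define a *header* and a *record* by

$$H_c=\chi(x_1(c))\,11\,\chi(x_2(c))\,11\cdots11\,\chi(x_g(c)),$$

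$$R(c,T)=\bigl(1^M H_c\,1^M0\bigr)^h\,1^M\chi(T)\,1^M.$$

The displayed runs $1^M$ are called *anchors*.

The sample $S$ has three kinds of strings.

**(S1)** The strings $0^\ell$ and $1^\ell$, and, for each class, the string of length $\ell$ with $1$ in the positions of that class and $0$ elsewhere.

**(S2)** For each $c\in\Omega_0$, the string $0\,R(c,T(c))\,0$.

**(S3)** For each clause, the string

$$0^2R_1\,0^3R_2\cdots0^{f+1}R_f\,0^{f+2}.$$

Here $R_1,\ldots,R_f$ are the records $R(e_j,T(j,\sigma))$ for all pairs $(j,\sigma)$ such that the assignment $\sigma$ to $G_j$ makes a literal of the clause true. Thus $1\le f\le3\cdot2^\lambda$.

The number of letters outside the anchors of a string in (S2) or (S3) does not depend on $M$. Let $M$ be any integer greater than all these numbers. In particular, $M\ge3$.

Every member of $S$ is generated by some $p[W_\tau]$, so the shortest members have length $\ell$. With the least permitted $M$, the size of $S$ and the time to construct it are at most

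$$8^{\lambda}\cdot\mathrm{poly}\bigl(N,m,k,K^d,2^{d^2}\bigr).\tag{3}$$

Indeed, $M=O\bigl(4^\lambda+2^\lambda(k^2+|W_\tau|)\bigr)$, and there are $O(m+k)$ strings, each of length $O(2^\lambda kM)$.

### Correctness

**LEMMA 4.1.** *If $\tau$ satisfies $\phi$, then $p[W_\tau]$ is tight for $S$. It generates each member of $S$ by a substitution that gives every variable except $z,z'$ a value of length at most 3.*

*Proof.* For (S1), substitute a single letter for each variable, according to its class. For an address $c$, the substitution

$$x_i\mapsto\chi(x_i(c)),\qquad y_j\mapsto1,\qquad u\mapsto0$$

maps the part of $p[W_\tau]$ between $z$ and $z'$ to $R(c,W_\tau(c))$. This handles (S2). Each clause is satisfied by the restriction of $\tau$ to some $G_j$, so its string contains the record $R(e_j,W_\tau(e_j))$. Assign the text before this record to $z$, and the text after it to $z'$. ∎

For the converse we use the following observation about strings in (S2) and (S3):

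$$\text{if a non-null string } X^M \text{ occurs, then } X=1 \text{ and the occurrence is an anchor.}\tag{4}$$

There are fewer than $M$ zeros, so $X$ consists of ones. The maximal runs of ones are the anchors and runs of length at most 2. This proves (4).

**LEMMA 4.2.** *Suppose $q$ has at most $k$ variables and is tight for $S$. Then, after a renaming of variables, $q=p[W]$ for some $W\in\Gamma^+$.*

*Proof.* In generating a string of (S1), every symbol of $q$ must produce a single letter. Consequently $q$ has no constants, and no variable occurs in two classes. If each class belonging to a $y_j$ contained at least two variables, the total would be at least $2h+4>k$. So for some $j$ that class contains a single variable $y$. The corresponding part of $q$ is

$$y^M\,v_1\,yy\,v_2\,yy\cdots yy\,v_g\,y^M,\tag{5}$$

where the $v_i$ are variables.

For each $c\in\Omega_0$, fix a substitution $\theta_c$ taking $q$ to the string of (S2) for $c$. This string has length $\ell+E$ with $0\le E<M$. Whenever a pattern of length $\ell$ generates it, the image of the $i$th symbol starts at a position between $i$ and $i+E$.

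By (4), $\theta_c(y)=1$, and both powers in (5) are mapped to anchors. Their starting positions differ by at most $E$ from those of the corresponding powers of $p[W_\tau]$ under the substitution of Lemma 4.1. Here $\tau$ may be any assignment, because (S2) does not depend on it. Distinct anchors start more than $M$ positions apart. The two powers are therefore mapped to the anchors surrounding the $j$th header.

That header has exactly $g-1$ occurrences of $11$. They must be the images of the $g-1$ displayed occurrences of $yy$. Hence

$$\theta_c(v_i)=\chi(x_i(c))\qquad(1\le i\le g,\ c\in\Omega_0).\tag{6}$$

By the choice of $\Omega_0$, the variables $v_1,\ldots,v_g$ are distinct.

The other $h+3$ classes need at least one variable each, and $k=g+h+3$. So each of them has exactly one, and the $\Gamma$ class uses only $v_1,\ldots,v_g$. The argument for (6) now applies to every $j$, with the same substitutions $\theta_c$. It shows that each of the $h$ parts of the form (5) lists $v_1,\ldots,v_g$ in that order. Rename $v_i$ as $x_i$, and rename the other variables according to their classes. ∎

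**LEMMA 4.3.** *If $p[W]$ generates $S$, where $W\in\Gamma^+$, then $\phi$ is satisfiable.*

*Proof.* Fix a clause, and let $\theta$ take $p[W]$ to its string in (S3). Removing the anchors divides this string into *segments*. Each record contributes the $2h+1$ segments

$$H_c,\ 0,\ H_c,\ 0,\ \ldots,\ H_c,\ 0,\ \chi(T).$$

Call the remaining segments $0^2,\ldots,0^{f+2}$ *dividers*. Among any $2h+2$ consecutive segments there is a divider. No divider equals any other segment: headers contain $11$, and $\chi(T)$ contains $1$ because $T$ contains $b$.

By (4), every $y_j$ is mapped to $1$, and every displayed power $y_j^M$ is mapped to an anchor. Thus all the $H(y_j)$ have a common image $X$. Each of $X$, $\theta(u)$ and $\theta(W)$ consists of one or more whole consecutive segments, together with the anchors between them.

Suppose $X$ and $\theta(u)$ together contain $\nu$ segments. Then the string has $h\nu$ consecutive segments that form one list repeated $h$ times. If $\nu\ge3$, then $h\nu\ge2h+2$, so this list includes a divider. That divider would occur at least twice, which is impossible. Hence $X$ and $\theta(u)$ are single segments.

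Since $X$ contains $11$, it is a header. Its $h$ copies occupy every second segment. Two places after the last header of a record comes $\chi(T)$, which is not a header. The copies of $X$ are therefore exactly the $h$ headers of one record, say $R(e_j,T(j,\sigma))$.

Counting occurrences of $11$ as before gives $\theta(x_i)=\chi(x_i(e_j))$ for all $i$. Thus $\theta(W)=\chi(W(e_j))$. This string contains no anchor, so it is just the last segment of the record. Since $\chi$ is injective,

$$W(e_j)=T(j,\sigma).\tag{7}$$

We have shown that every clause is satisfied by some pair $(j,\sigma)$ obeying (7). For each $j$, at most one $\sigma$ obeys (7). Assign $G_j$ according to that $\sigma$ if it exists, and arbitrarily otherwise. The resulting assignment satisfies $\phi$. ∎

Thus a satisfiable formula gives a tight pattern with exactly $k$ variables, and an unsatisfiable formula gives no tight pattern with at most $k$ variables.

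### The Lower Bounds

**THEOREM 4.4.** *Assume ETH. There is a constant $\gamma>0$ such that, for every sufficiently large fixed $k$, no algorithm decides $\mathrm{TIGHT}(k)$ in time*

$$O\bigl(n^{\gamma\,2^{k/8}}\bigr).$$

*In particular, no algorithm finds a longest pattern with at most $k$ variables generating a given sample within this time.*

*Proof.* Let $k\ge55$, and take

$$K=2,\quad d=\lfloor(k-7)/8\rfloor,\quad h=k-g-3,\quad t=2^{d-1},\quad\lambda=\lceil N/t\rceil.$$

Here $d\ge6$ and $g=4d+2\le2^{d-1}$. Also $k\ge8d+7$ gives $h\ge g$. So (2) holds, and $t\ge2^{k/8}/8$.

After removing repeated clauses we have $m=O(N^3)$. For fixed $k$, the bound (3) becomes $2^{3N/t}\mathrm{poly}(N)$. An algorithm with running time $O(n^\eta)$, where $\eta\ge1$, would therefore decide satisfiability in time $2^{3\eta N/t}\mathrm{poly}(N)$.

Let $\delta$ be the constant in ETH, and put $\gamma=\delta/25$ and $\eta=\gamma2^{k/8}$. For large $k$ we have $\eta\ge1$, while $3\eta/t\le24\delta/25$. This contradicts ETH. ∎

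**THEOREM 4.5.** *For every $\varepsilon>0$, $\mathrm{TIGHT}$ is NP-complete when restricted to inputs with $k\le2^{\varepsilon\sqrt{\log n}}$.*

*Proof.* A pattern and one substitution for each sample string form a certificate of polynomial size.

For hardness, let $d\ge3$ be least such that $2^{d^2}\ge2N$. Take

$$K=2^d,\qquad t=N,\qquad\lambda=1,\qquad h=g.$$

Then $g\le4d2^d+2\le2^{d^2-1}$, so (2) holds. Both $K^d$ and $2^{d^2}$ are polynomial in $N$. By (3), the reduction takes polynomial time. For large $N$,

$$k=2g+3\le8d2^d+7\le2^{2\sqrt{\log N}}.$$

Increase $M$, if necessary, to $N^{\lceil4/\varepsilon^2\rceil}$. The reduction remains polynomial, and $n\ge M$ gives the required bound on $k$. ∎

An exponent polynomial in $k$ can be excluded under a weaker assumption than ETH.

**COROLLARY 4.6.** *If $\mathrm{TIGHT}$ can be decided in time $n^{\mathrm{poly}(k)}$, then every problem in NP can be decided in quasi-polynomial time.*

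*Proof.* Take $K=2$, $d=\lceil\log N\rceil+6$, $t=N$, $\lambda=1$ and $h=g$. Then (2) holds and $k=O(\log N)$. The size and construction time in (3) are $2^{O(\log^2N)}$. ∎

When negative examples are available, no condition on the length of the pattern is needed.

**COROLLARY 4.7.** *The statements about $\mathrm{TIGHT}$ in Theorems 4.4 and 4.5 and Corollary 4.6 also hold for $\mathrm{CONSISTENT}$, with $\gamma/2$ in place of $\gamma$ and with $n$ the total length of all examples.*

*Proof.* Add the negative examples $0,0^2,\ldots,0^{\ell-1}$. A pattern $q$ that generates both $0^\ell$ and $1^\ell$ has no constants, so it also generates $0^{|q|}$. It follows that the consistent patterns are precisely those tight for $S$. The input size grows at most quadratically.

This transfers the lower bounds and the NP-hardness. For Theorem 4.5 the corollary asserts hardness only: we do not claim that $\mathrm{CONSISTENT}$ lies in NP when $k$ is part of the input, and the abstract should be read in the same way. ∎

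## 5. Patterns with One Long Repeated Variable

Fix an integer $\rho\ge1$. Say that $p$ *$\rho$-generates* $S$ if there is a variable $x$ such that each $s\in S$ equals $\theta_s(p)$ for a substitution $\theta_s$ with the following property: every variable other than $x$ that occurs more than once in $p$ receives a string of length at most $\rho$.

There is no restriction on the values of $x$ or of the variables that occur once. In particular, the condition places no restriction on one-variable patterns.

We use three known facts about a word equation $E$ in one unknown, with constants, whose two sides are not identical.

**(E1)** If $E$ has finitely many solutions, it has at most three [12].

**(E2)** If it has infinitely many, its solution set is $(uv)^*u$ for some strings $u,v$ with $uv$ primitive, that is, non-null and not a proper power [11].

**(E3)** If $uv$ is primitive, then either all members of $(uv)^+u$ solve $E$, or at most one does.

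These appear as Theorem 25, Theorem 6 and Lemma 7 in the arXiv version of [12], which quotes the last two from earlier work.

**LEMMA 5.1.** *Suppose $E_1,\ldots,E_j$ are equations in one unknown and $w_1,\ldots,w_j$ are strings such that $w_i$ solves $E_{i'}$ exactly when $i\ne i'$. Then $j\le4$.*

*Proof.* The strings are distinct, and no equation has identical sides. Suppose $j\ge5$, and number them so that $w_1$ is longest. Equation $E_2$ has at least four solutions. By (E1) and (E2), its solution set is $(uv)^*u$ with $uv$ primitive. Then $w_1$ and at least two of $w_3,w_4,w_5$ lie in $(uv)^+u$. The latter two solve $E_1$. By (E3), so does $w_1$, a contradiction. ∎

Hamai's example [4] shows that four can be attained.

**THEOREM 5.2.** *Fix $\Sigma$ and $\rho$. Given $k\ge1$ and a sample $S$ of size $n\ge2$, one can find a longest pattern with at most $k$ variables that $\rho$-generates $S$ in time $n^{2^{O(k)}}$. If $\rho\ge3$ and ETH holds, this problem requires time $n^{2^{\Omega(k)}}$.*

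*Proof.* For the lower bound, the pattern in Lemma 4.1 3-generates its sample, because $z$ and $z'$ occur once. Lemmas 4.2 and 4.3 place no restriction on substitutions. The proof of Theorem 4.4 therefore applies unchanged.

For the upper bound, let $p$ be an optimal pattern, with distinguished variable $x$ and substitutions $\theta_s$. If $p$ has any variables, we may assume that $x$ is one of them. Otherwise let $\theta_s(x)$ be a letter of $s$. Write

$$p=p_0z_1p_1\cdots z_rp_r,$$

where $z_1,\ldots,z_r$ are the variables other than $x$ that occur exactly once. Let $Y$ be the set of repeated variables other than $x$. Each $p_i$ is a possibly null string over $\Sigma\cup Y\cup\{x\}$.

A *candidate* is a tuple $(q_0,\ldots,q_r)$ of strings over these same symbols. It *agrees at $s$* if $\theta_s(q_i)=\theta_s(p_i)$ for all $i$. Choose a minimal nonempty $S'\subseteq S$ such that every candidate agreeing throughout $S'$ agrees throughout $S$. We claim that

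$$|S'|\le J,\qquad\text{where } J=4|\Sigma|^{(\rho+1)k}.\tag{8}$$

We may assume $|S'|\ge2$. By minimality, for each $s\in S'$ there is a candidate that agrees throughout $S'\setminus\{s\}$ but not at $s$. One of its components gives an equation $q_i=p_i$ that fails under $\theta_s$ and holds under the substitutions for all other members of $S'$.

Group the members of $S'$ by the restriction of $\theta_s$ to $Y$. There are at most $|\Sigma|^{(\rho+1)k}$ groups. Within one group, substituting the common values of $Y$ turns the chosen equations into equations in $x$ alone. By Lemma 5.1, the group has at most four members. This proves (8).

The algorithm tries every choice of $r$ and $|Y|$ with $r+|Y|+1\le k$, and every nonempty list of at most $J$ *items*. An item specifies non-null values for $Y\cup\{x\}$ and $r+1$ possibly null target strings, all of them substrings of members of $S$. There are $n^{O(kJ)}$ lists.

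For each list and each $i$, find a longest string $q_i$ that every listed substitution maps to its $i$th target, if there is one. This is a longest-path problem in an acyclic graph. A vertex records how much of each target has been read. An edge reads one symbol whose images match the next portions of all the targets. There are at most $(n+1)^J$ vertices. This is the intersection of pattern automata used in [1].

If all the $q_i$ exist and $q=q_0z_1q_1\cdots z_rq_r$ is non-null, test whether $q$ $\rho$-generates $S$. Enumerating substitutions does this in time $n^{O(k)}$. Output a longest pattern that passes the test.

One of the lists records the substitutions $\theta_s$ and the targets $\theta_s(p_i)$ for $s\in S'$. For that list, $|q_i|\ge|p_i|$ for every $i$, and the candidate agrees throughout $S$. The resulting pattern has at most $k$ variables, $\rho$-generates $S$, and is at least as long as $p$. Hence the output is optimal. The total time is $n^{O(kJ)}=n^{2^{O(k)}}$. ∎

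## 6. Remarks

Whether descriptive $k$-variable patterns can be found in polynomial time for every fixed $k$ is not decided here, even for $k=2$. The proof of Theorem 5.2 shows what would suffice: an analogue of Lemma 5.1 for $k$ unknowns. This is the open problem of bounding the size of independent systems of word equations [6, 12].

The equations $U_e=V_e$ form such a system, with $K^d$ equations in at most $4dK+2$ unknowns. The largest published systems known to us have size of order $k^4$ in $k$ unknowns [6, 7]. For Theorem 4.5, a large system alone would not have been enough. We needed its equations to have length polynomial in their number while the number of unknowns remained subpolynomial.

The reduction does not remove the word "longest" from the problem with positive examples only. Lemma 4.2 controls tight patterns, and the sample may have shorter descriptive patterns that say nothing about $\phi$.

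Finally, it would be interesting to know whether $\mathrm{TIGHT}$ is NP-hard with a polylogarithmic number of variables. The obstacle in our construction is that the paths in Section 3 have exponentially many moves, which leads to patterns of length $2^{O(d^2)}$. A polynomial-time construction of pairs as in Theorem 3.1 with $K=2$ and length $2^{O(d)}$ would give NP-hardness with $O(\log n)$ variables.
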